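# Voronoi-Baker: A Bi-criteria Framework for Independent Sets of Balls with Near-optimal Dependence on Dimension and Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

The NN-Baker framework of McCarty, Zhao, Sidiropoulos and Wang rests on a bi-criteria approximation scheme for the maximum independent set of $n$ unit balls in $\mathbb R^d$. Its running time is $(1/(\varepsilon\delta))^{(d/\varepsilon)^{O(d)}}n$. We give a deterministic scheme with running time $(2/\delta)^{(Cd/\varepsilon)^{d-1}}n$, where $C$ is an absolute constant, and extend it to weights and arbitrary radii. We then show that the new exponent is essentially optimal. For small constant $\delta$, it cannot be lowered to $(d/\varepsilon)^{(1-\gamma)d}$ for any $\gamma>0$, even for a fixed small $\varepsilon$, unless 3-SAT with $N$ clauses has a randomized $2^{N^{1-\Omega(1)}}$-time algorithm. In contrast, if the balls may shrink by a factor larger than $\sqrt2$, then $d/\varepsilon$ can be replaced by $\sqrt d/\varepsilon$. We also obtain nearly matching bounds on the size of the neural network in NN-Baker.

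## 1 Introduction

Maximum independent set (MIS) is very hard to approximate on general graphs, but it has approximation schemes on intersection graphs of balls. These schemes follow the shifting idea of Baker [2] and of Hochbaum and Maass [3]. They cut space into cells, discard the balls that are cut, and solve each cell separately.

McCarty, Zhao, Sidiropoulos and Wang [1] observed that the cell problems have bounded size if the output balls may shrink by a factor $1+\delta$. Their main theorem [1, Theorem 2.1] is a randomized $(1+\Theta(\varepsilon),1+\Theta(\delta))$-bi-criteria approximation for unit balls, with running time
$$(1/(\varepsilon\delta))^{(d/\varepsilon)^{O(d)}}\,n .$$
They then replace the cell solver by a neural network, for whose size they give no explicit bound.

How large must the factor in front of $n$ be? The role of $\varepsilon$ is well understood in fixed dimension [5, 6], but those results hide a function of $d$ in the exponent. This function is large. The cells in [1] are cubes of side $2d/\varepsilon$, and even a cross-section of such a cube holds $(\Theta(d^{3/2}/\varepsilon))^{d-1}$ disjoint unit balls.

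**Our work.** For small constant $\delta$, and under a hypothesis on 3-SAT, we show that the optimal factor is
$$\exp\big((d/\varepsilon)^{(1\pm o(1))d}\big),$$
where $o(1)$ tends to zero as $d\to\infty$.

In Section 2 we replace the cubes by a hierarchy of Voronoi cells. This gives a deterministic scheme with exponent $(Cd/\varepsilon)^{d-1}$ for weighted balls of arbitrary radii (Theorem 2.1). A second algorithm, which does not discard the balls on the boundaries of its smallest cells, has exponent $(O(\sqrt d/\varepsilon))^{d-1}$ for any fixed shrinking factor above $\sqrt2$ (Theorem 2.3).

Section 3 contains our main technical result. It encodes a formula with $(d/\varepsilon)^{(1-o(1))d}$ clauses by unit balls in $\mathbb R^d$, with a gap of order $\varepsilon$ that survives shrinking by a constant factor (Theorem 3.1). The reduction is unconditional and uniform in $\varepsilon$. Section 4 gives the consequences for neural networks.

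### 1.1 More on related work

Erlebach, Jansen and Seidel [4] and Chan [5] developed multi-level shifting for objects of different sizes. Chan's scheme takes $n^{O_d(1/\varepsilon^{d-1})}$ time. Running it inside the cells of [1] already gives $(1/(\varepsilon\delta))^{O_d(1/\varepsilon^{d-1})}n$, so we do not claim the power $d-1$ of $1/\varepsilon$ as new. Cáceres, Kisfaludi-Bak and Odak [6] recently proved Chan's bound optimal under Gap-ETH in each fixed dimension, up to a dimension-dependent factor in the exponent. Lower bounds that are doubly exponential in $d$ go back to Trevisan's work on TSP [7].

The shrinking model was introduced for rectangles in [8]. Pilipczuk, van Leeuwen and Wiese [9] gave an efficient scheme for rectangles, and our snapping step follows their merging of similar squares. Round cells are a standard tool [10, 11]. Theorem 2.1 combines them with the method of [5].

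Our lower bound also borrows several ideas. Routing a PCP through a prescribed network appears in [12], and fault-tolerant routing of PCPs in [13]. We use dependent random choice as in Gowers [14]. Locally dense codes are due to Dumer, Micciancio and Sudan [15], and the use of Sauer's lemma on a locally dense set is due to Ajtai [16]. The easy case of exponentially small $\varepsilon$ uses grid wiring, as in [6].

## 2 The Voronoi-Baker paradigm

### 2.1 Preliminaries

Throughout, $d\ge2$ and $0<\varepsilon,\delta\le1$. Unless stated otherwise, the constants $C,c$ and those in $O(\cdot)$ are absolute. In particular, **they do not depend on $d$**.

**Bi-criteria approximations.** The input $X$ consists of $n$ closed balls in $\mathbb R^d$ with nonnegative weights and radii in $[1,\Phi]$. A subset is *$\beta$-independent* if its balls are disjoint after their radii are divided by $\beta$. Let $\mathsf{OPT}_\beta(X)$ be the largest weight of such a set, and let $\mathsf{OPT}=\mathsf{OPT}_1$. An *$(\alpha,\beta)$-bi-criteria approximation* returns a $\beta$-independent set of weight at least $\mathsf{OPT}(X)/\alpha$. For randomized algorithms the weight bound is in expectation. As in [1], *$d$-MIS* is the case of unit radii and unit weights.

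**Model.** Upper bounds count arithmetic operations, including rounding, and assume that items can be bucketed by cell in linear time. Sorting instead costs a factor $O(\log n)$. On rational inputs all numbers have polynomial length. Lower bounds refer to bit complexity.

### 2.2 Voronoi-Baker for MIS

Greedily choose a maximal $2\mathbb Z^d$-periodic set $\mathcal P\subset d^{-1}\mathbb Z^d$ with pairwise distances at least $2$. This takes $d^{O(d)}$ time. By maximality, the Voronoi cells satisfy
$$\mathsf{ball}(p,1)\subseteq V_p\subseteq\mathsf{ball}(p,3)\qquad(p\in\mathcal P).$$
Put $A=\lfloor\log_2\Phi\rfloor$, $t=\lceil\log_2(16d/\varepsilon)\rceil$ and $I=A+t$. Let $m$ be the least odd integer with $m\ge 8d^{3/2}(A+1)/\varepsilon$.

**Algorithm Voronoi-MIS.**

**Step 1: Snapping.** A ball of radius $r$ has *class* $a=\lfloor\log_2r\rfloor$. Let $u=2^a/\lceil6\sqrt d/\delta\rceil$. Round the center down to $u\mathbb Z^d$, and replace the radius by the largest multiple of $u$ not exceeding $r-u\sqrt d$. Among balls of one class with the same result, retain a heaviest one.

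**Step 2: The shifted hierarchy.** Take a shift $\tau=2^{I+1}j/m$ with $j\in\{0,\dots,m-1\}^d$. For $-3\le i\le I$, the *cells of level $i$* are the interiors of the sets $\tau+2^iV_p$. *Keep* a snapped ball of class $a$ if it lies inside a cell of each level $a+t,\dots,I$.

**Step 3: Solving the kept instance.** A *region of level $i$* is a nonempty intersection of cells, one from each level $i,\dots,I$. The regions that contain a kept ball form a forest. The *home* of a kept ball is the lowest region containing it. The *bag* of a region $Q$ consists of the kept balls that meet $Q$ and whose home is $Q$ or an ancestor of $Q$. Compute an optimal independent set of kept balls by dynamic programming over the bags.

**Step 4: Output.** Take the best solution over all shifts, and return the corresponding input balls.

All proofs are in the Supplement.

**Theorem 2.1.** *Voronoi-MIS is a deterministic $(1+\varepsilon,1+\delta)$-bi-criteria approximation for weighted balls. Its running time is*
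$$(2/\delta)^{(Cd/\varepsilon)^{d-1}}\;n\;(1+\log_2\Phi)^{O(d)}.$$
*For unit balls this is $(2/\delta)^{(Cd/\varepsilon)^{d-1}}n$.*

**Without shrinking.** Skipping Step 1 gives the corresponding version of [1, Theorem 2.2].

**Theorem 2.2.** *A $(1+\varepsilon)$-approximate maximum-weight independent set can be found deterministically in time $(n+1)^{(Cd/\varepsilon)^{d-1}}(1+\log_2\Phi)^{O(d)}$.*

### 2.3 Shrinking by more than $\sqrt2$

Our cells need radius about $d/\varepsilon$ so that they rarely cut a *ball*. Radius about $\sqrt d/\varepsilon$ suffices if they only have to rarely separate a nearby *pair of centers*. This weaker property is enough when every point is in conflict with only $O(1)$ members of an optimal solution.

**Theorem 2.3.** *For every $\beta>\sqrt2$ there is a constant $C_\beta$ such that $d$-MIS has a randomized $(1+\varepsilon,\beta)$-bi-criteria approximation with expected running time $2^{(C_\beta\sqrt d/\varepsilon)^{d-1}}n$.*

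## 3 A nearly matching lower bound

**Theorem 3.1.** *There are absolute constants $\varepsilon_0,\delta_0,d_0,C>0$ with the following property. Let $d\ge d_0$, $\varepsilon\le\varepsilon_0$ and $\kappa=C\ln\ln d/\ln d$. Let $\varphi$ be a 3-CNF formula with at most $(d/\varepsilon)^{(1-\kappa)d}$ clauses. In randomized time $(d/\varepsilon)^{O(d)}$ one can compute an instance $X$ of $d$-MIS and an integer $Z>0$ such that, with probability at least $0.9$:*

- *if $\varphi$ is satisfiable, then $\mathsf{OPT}(X)=\mathsf{OPT}_{1+\delta_0}(X)=Z$;*
- *otherwise, $\mathsf{OPT}_{1+\delta_0}(X)\le(1-2\varepsilon)Z$.*

A thin wire of length $k$ is broken by deleting a $1/k$ fraction of it, so direct wiring only allows length about $1/\varepsilon$. We need length almost $d/\varepsilon$. We therefore store each value on a subgrid of high dimension, and use the Brunn–Minkowski inequality to show that large connected pieces survive any small deletion. The resulting graphs have very large degree. Codes that beat the Gilbert–Varshamov bound let us realize them by unit balls with $o(d)$ extra coordinates.

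We apply the reduction with the randomized form of the *Satisfiability Hypothesis* (SH) of Stearns and Hunt [17]. It says that, for every $\gamma>0$, 3-SAT with $N$ clauses has no bounded-error algorithm with running time $2^{O(N^{1-\gamma})}$. This is weaker than randomized ETH. We use neither ETH nor Gap-ETH.

**Corollary 3.2.** *Assume SH and let $0<\gamma<1$. No randomized $(1+\varepsilon,1+\delta_0)$-bi-criteria approximation for $d$-MIS runs in time $(n+1)^{O((d/\varepsilon)^{(1-\gamma)d})}$. This holds even if $\varepsilon\le\varepsilon_0$ is fixed and only $d$ varies, or if a sufficiently large $d$ is fixed and only $\varepsilon$ varies.*

In particular, under SH, Theorem 2.3 cannot be extended to all $\beta>1$.

## 4 Consequences for NN-Baker

Theorem 3.2 of [1] obtains a network with one hidden layer from universal approximation. Allowing more layers gives an explicit size bound.

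**Theorem 4.1.** *For all $d,\varepsilon,\delta$ there is a ReLU network of size $(2/\delta)^{(Cd/\varepsilon)^{d-1}}$, with weights and biases in $\{-1,0,1\}$, that performs Step 3 for $d$-MIS on one top-level cell. With one random shift, at most $n$ calls to it give a $(1+\varepsilon,1+\delta)$-bi-criteria approximation in expectation.*

*Conversely, assume that SH holds against non-uniform algorithms, and fix $\varepsilon\le\varepsilon_0$ and $0<\gamma<1$. Then the guarantee $(1+\varepsilon,1+\delta_0)$ cannot be achieved for all $d$ by an algorithm that makes $(n(d/\varepsilon)^d)^{O(1)}$ steps and calls to a rational ReLU network described by $2^{O((d/\varepsilon)^{(1-\gamma)d})}$ bits.*

## 5 Concluding remarks

Under SH, the exponent $(d/\varepsilon)^{O(d)}$ of [1] has optimal value $(d/\varepsilon)^{(1\pm o(1))d}$ for small constant $\delta$. The results are asymptotic, and we have not optimized $\varepsilon_0$ or $\delta_0$. Our lower bound does not address the dependence on $\delta$ as $\delta\to0$. It also remains open how the complexity changes for shrinking factors between $1+\delta_0$ and $\sqrt2$.

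## References

[1] E. McCarty, Q. Zhao, A. Sidiropoulos, Y. Wang. NN-Baker: A neural-network infused algorithmic framework for optimization problems on geometric intersection graphs. NeurIPS 2021.

[2] B. Baker. Approximation algorithms for NP-complete problems on planar graphs. JACM, 1994.

[3] D. Hochbaum, W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. JACM, 1985.

[4] T. Erlebach, K. Jansen, E. Seidel. Polynomial-time approximation schemes for geometric intersection graphs. SICOMP, 2005.

[5] T. Chan. Polynomial-time approximation schemes for packing and piercing fat objects. J. Algorithms, 2003.

[6] M. Cáceres, S. Kisfaludi-Bak, S. Odak. Shifting is optimal under Gap-ETH. arXiv:2607.06069, 2026.

[7] L. Trevisan. When Hamming meets Euclid. SICOMP, 2000.

[8] A. Adamaszek, P. Chalermsook, A. Wiese. How to tame rectangles. APPROX 2015.

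[9] M. Pilipczuk, E. J. van Leeuwen, A. Wiese. Approximation and parameterized algorithms for geometric independent set with shrinking. arXiv:1611.06501, 2016.

[10] M. Charikar, C. Chekuri, A. Goel, S. Guha, S. Plotkin. Approximating a finite metric by a small number of tree metrics. FOCS 1998.

[11] T. Nieberg, J. Hurink, W. Kern. A robust PTAS for maximum weight independent sets in unit disk graphs. WG 2004.

[12] I. Dinur, O. Meir. Derandomized parallel repetition via structured PCPs. Comput. Complexity, 2011.

[13] M. Bafna, D. Minzer, N. Vyas. Quasi-linear size PCPs with small soundness from HDX. arXiv, 2024.

[14] W. T. Gowers. A new proof of Szemerédi's theorem for arithmetic progressions of length four. GAFA, 1998.

[15] I. Dumer, D. Micciancio, M. Sudan. Hardness of approximating the minimum distance of a linear code. IEEE Trans. Inf. Theory, 2003.

[16] M. Ajtai. The shortest vector problem in $L_2$ is NP-hard for randomized reductions. STOC 1998.

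[17] R. Stearns, H. Hunt. Power indices and easier hard problems. Math. Systems Theory, 1990.

[18] I. Dinur. The PCP theorem by gap amplification. JACM, 2007.

[19] I. Dinur, O. Reingold. Assignment testers: towards a combinatorial proof of the PCP theorem. SICOMP, 2006.

[20] A. Garcia, H. Stichtenoth. On the asymptotic behaviour of some towers of function fields over finite fields. J. Number Theory, 1996.

[21] K. Shum, I. Aleshnikov, P. V. Kumar, H. Stichtenoth, V. Deolalikar. A low-complexity algorithm for the construction of algebraic-geometric codes better than the Gilbert–Varshamov bound. IEEE Trans. Inf. Theory, 2001.

[22] G. Blakley, P. Roy. A Hölder type inequality for symmetric matrices with nonnegative entries. Proc. AMS, 1965.

[23] N. Alon, F. Chung, R. Graham. Routing permutations on graphs via matchings. SIAM J. Discrete Math., 1994.

# Supplement: Missing proofs

Auxiliary notation is local to each proof. We twice use the fact that points $z_1,\dots,z_J$ in a ball of radius $b$ satisfy
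$$\sum_{i<j}\|z_i-z_j\|^2\le J^2b^2. \tag{1}$$

## S.1 Proofs of Theorems 2.1 and 2.2

**Snapping.** Since $u\sqrt d\le\delta r/6$, the snapped copy of $\mathsf{ball}(x,r)$ has radius in $[2^{a-1},2^{a+1}]$. It lies in the original ball and contains $\mathsf{ball}(x,(1-\delta/2)r)\supseteq\mathsf{ball}(x,r/(1+\delta))$. So snapping does not decrease the optimum, and disjoint snapped balls come from a $(1+\delta)$-independent set.

**Shifting.** Let $0<\lambda<1$. By convexity, if $z$ is interior to $p+(1-\lambda)(V_p-p)$, then $\mathsf{ball}(z,\lambda)$ is interior to $V_p$. For $z$ uniform modulo $2\mathbb Z^d$, this holds for some $p$ with probability $(1-\lambda)^d\ge1-d\lambda$.

Choose $\tau$ uniformly among the shifts. As $m$ is odd, $2^{-i}\tau$ is uniform on $(2/m)\mathbb Z^d$ modulo $2\mathbb Z^d$. Adding a uniform vector from $[0,2/m)^d$ makes it uniform on the torus and moves it by at most $2\sqrt d/m$. Hence a ball of class $a$ is discarded with probability at most
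$$\sum_{i=a+t}^{I}d\Big(2^{a+1-i}+\frac{2\sqrt d}{m}\Big)\le\frac\varepsilon4+\frac\varepsilon4 .$$
The kept instance therefore has expected optimum at least $(1-\varepsilon/2)\mathsf{OPT}\ge\mathsf{OPT}/(1+\varepsilon)$.

**The bags form a tree decomposition.** A ball appears in its home and in those descendants of its home that it meets. These form a subtree. Distinct regions of one level are disjoint, so the homes of two intersecting balls are comparable. Both balls then appear in the lower home.

**Counting independent subsets of a bag.** Let $Q$ have level $i$. A ball in its bag has class $a\ge i-t$ and lies in no region of level $i-1$. It therefore meets $\partial Q$ or the boundary of a closed level-$(i-1)$ cell that meets $Q$. By volume, there are at most $10^d$ such cells. We thus have at most $10^d+1$ convex bodies, each inside a ball of radius $3\cdot2^i$.

The boundary of a convex body inside a ball of radius $\rho$ can be covered by $2d(1+2\rho/w)^{d-1}$ balls of radius $w$. Indeed, comparing volumes in a shell gives this bound for a maximal $w$-separated set on the sphere. Nearest-point projection is 1-Lipschitz and maps the sphere onto the boundary of the body.

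For each class $a\in[i-t,i+5]$, cover our boundaries in this way by *patches* of radius $2^a$. The total number of patches is at most
$$(10^d+1)\,2d\sum_{a=i-t}^{i+5}(38\cdot2^{i-a})^{d-1}\le(Cd/\varepsilon)^{d-1}.$$
By volume, a patch meets at most $10^d$ disjoint balls of its class.

A ball of radius $2^a$ meets only $(2/\delta)^{O(d)}$ snapped balls of class $a$. To see this, note that the lattice cubes at their centers lie in a ball of radius $4\cdot2^a$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so there are at most $(C/\delta)^d$ centers. Each has $O(\sqrt d/\delta)$ possible radii.

Balls of class at least $i+6$ have radius at least $\rho=2^{i+5}$, while $Q$ lies in a ball of radius $\rho/10$. At most two disjoint such balls meet $Q$. Otherwise, passing to sub-balls of radius $\rho$ gives three points in a ball of radius $1.1\rho$ with pairwise distances above $2\rho$, contrary to (1). These classes contribute at most $(A+1)(2/\delta)^{O(d)}$ balls to the bag.

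Consequently, independent subsets of a bag have size at most $(Cd/\varepsilon)^{d-1}$, and their number is at most
$$S=(2/\delta)^{(Cd/\varepsilon)^{d-1}}(A+1)^2 .$$

**Running time.** There are $m^d$ shifts and at most $n(I+4)$ regions per shift. A cell is defined by $d^{O(d)}$ halfspaces, so locating a ball at one level takes $d^{O(d)}$ time. We compute each bag by filtering the parent's bag and adding the balls whose home is the region. To test whether a ball meets a region, we project its center onto all intersections of at most $d$ defining hyperplanes. This takes $(d^d(I+4))^{O(d)}$ time.

The usual dynamic program, indexed by independent subsets of bags, takes $S^{O(1)}$ time per region. Since $(d/\varepsilon)^{O(d^2)}\le2^{(Cd/\varepsilon)^{d-1}}$, Theorem 2.1 follows.

The bound on the *size* of independent subsets does not use snapping. Without Step 1 we may therefore take $S=(n+1)^{(Cd/\varepsilon)^{d-1}}$, which gives Theorem 2.2. ∎

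## S.2 Proof of Theorem 2.3

Constants in this proof may depend on $\beta$. Fix a rational $\rho\in(0,1)$ such that $a=2-\rho$ and $b=2/\beta+\rho$ satisfy $2b^2<a^2$. Call a set *spread* if its pairwise distances exceed $a$. By (1), a spread set has at most $J=\lceil a^2/(a^2-2b^2)\rceil$ points in any ball of radius $b$.

Discard the balls that meet a randomly shifted cubical grid of side $8d/\varepsilon$. This loses at most an $\varepsilon/4$ fraction of the optimum in expectation, and we may treat each cube separately. Round the centers in a cube down to the lattice of side $1/\lceil\sqrt d/\rho\rceil$. This gives a set $U$ of $(d/\varepsilon)^{O(d)}$ points and changes distances by at most $\rho$. Independent sets become spread, and subsets of $U$ with distances above $b$ lift to $\beta$-independent sets.

**A linear program.** Let $R=\lceil8Jb\sqrt d/\varepsilon\rceil$. A *cylinder* is the product of a radius-$R$ ball in $\mathbb R^{d-1}$ with $\mathbb R$. Maximize $\sum_{u\in U}x_u$ subject to:

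1. $\sum_{v\in U\cap\mathsf{ball}(u,b)}x_v\le J$ for all $u\in U$;
2. for each cylinder $W$, the restriction of $x$ to $U\cap W$ is a convex combination of indicators of spread sets.

The indicator of the snapped optimum is feasible. The distinct sets $U\cap W$ can be listed in time $|U|^{O(d)}$ by lifting to a hyperplane arrangement.

Cut a cylinder into $O(d/\varepsilon)$ layers of height $2$. A layer is covered by $(CR)^{d-1}$ sets of diameter at most $1$, each containing at most $C^d$ lattice points. So it has at most $2^{(C\sqrt d/\varepsilon)^{d-1}}$ spread subsets. Only consecutive layers interact, so spread subsets of the cylinder correspond to source–sink paths in a layered graph on these subsets. Condition 2 is then expressed by a unit flow. The program can thus be solved within the claimed time per cube.

**Rounding.** Draw cylinder centers independently and uniformly from a cube of side $O(d/\varepsilon)$ that contains the $R$-neighborhood of the projection of $U$. Stop when $U$ is covered, which takes $(d/\varepsilon)^{O(d)}$ draws in expectation. Assign each point to the first cylinder containing it.

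Two points at distance at most $b$ are separated with probability at most $2b\sqrt d/R$, as in [10]. Indeed, this probability is $\mathrm{vol}(B\triangle B')/\mathrm{vol}(B\cup B')$ for the radius-$R$ balls around their projections, and $\mathrm{vol}(B\setminus B')\le(b\sqrt d/R)\,\mathrm{vol}(B)$.

For each drawn cylinder, independently sample a spread set with marginals $x$ by following its flow. *Choose* $u$ if it is in the sample of its own cylinder. This has probability $x_u$. Finally, delete each chosen point that has another chosen point within distance $b$.

Such a pair must be assigned to different cylinders, whose samples are independent. So $u$ is chosen and deleted with probability at most
$$\sum_{v\in U\cap\mathsf{ball}(u,b)}x_ux_v\,\frac{2b\sqrt d}{R}\le\frac\varepsilon4x_u .$$
The expected output size is at least $(1-\varepsilon/4)^2\,\mathsf{OPT}\ge\mathsf{OPT}/(1+\varepsilon)$. ∎

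## S.3 Proof of Theorem 3.1

Every clause has three literal occurrences. Literals and clauses may be repeated. We use the following known results, in which $\xi_0,\xi_1,c_e\in(0,1/100]$ are absolute constants and all constructions take polynomial time.

- **(F1) Short PCPs** ([18], with the standard reduction of occurrences). A 3-CNF with $N$ clauses can be mapped to one with $N(\log N)^{O(1)}$ clauses and $O(1)$ occurrences per variable. Satisfiability is preserved. If the input is unsatisfiable, every assignment violates at least a $\xi_0$ fraction of the new clauses.
- **(F2) Assignment testers** [18, 19]. A circuit with inputs $Y$ can be mapped to a 3-CNF on $Y$ and auxiliary variables. Every accepted input extends to a satisfying assignment. An assignment violating less than a $\xi_1$ fraction of the clauses agrees with some accepted input on at least $0.99|Y|$ variables.
- **(F3) Codes** [20, 21]. For $q=2^{10}$ and $m=31\cdot32^i$, $i\ge1$, one can construct a linear code in $\mathbb F_q^m$ with distance at least $0.52m$ and dimension at least $0.44m$. (The available bound on rate plus relative distance is $1-1/31$.)
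- **(F4) Expanders** (see [18]). For each $f$ one can construct a bounded-degree graph on $[f]$ in which every set $U$ with $|U|\le f/2$ has at least $c_e|U|$ outside neighbors.
- **(F5) Blakley–Roy** [22]. If $K$ is a symmetric nonnegative matrix, $v$ is a nonnegative unit vector and $T\in\mathbb N$, then $\langle v,K^Tv\rangle\ge\langle v,Kv\rangle^T$. Here $K^T$ is the $T$-th power.
- **(F6) Grid routing** [23]. Any permutation of the grid $[k]^j$ can be realized in $2jk$ rounds of swaps along disjoint edges.

### S.3.1 From placed formulas to unit balls

A *placed formula* $\Theta$ is a 3-CNF with a position in $\mathbb Z^D$ for each clause, together with a *range* $r\ge1$. A *selection* picks at most one occurrence from each clause, and never picks opposite literals from clauses at distance at most $r$. The *deficit* $\operatorname{def}(\Theta)$ is the least fraction of clauses missed by a selection.

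We call $\Theta$ *$\Delta$-sparse* if each variable has at most $\Delta$ occurrences, and at most $\Delta$ clauses lie within distance $\Lambda r$ of any clause. Here $\Delta\ge2$, and $\Lambda$ is an absolute constant fixed in the next proof.

**Lemma S.1.** *There are absolute constants $c_0,\delta_0>0$ with the following property. From a $\Delta$-sparse $\Theta$ one can compute, in time polynomial in its size and $\Delta$, a set $X$ of unit balls in dimension $D+O(\log\Delta)$ and an integer $Z$ such that*
$$\mathsf{OPT}_{1+\delta_0}(X)\le(1-c_0\operatorname{def}(\Theta))Z .$$
*If $\Theta$ is satisfiable, then $\mathsf{OPT}(X)=Z$.*

*Proof.* Call two occurrences *near* if their clauses are within distance $\Lambda r$. Let $\ell=\lceil\log_2(3\Delta)\rceil$. Greedily give each occurrence $o$ a color $\chi(o)\in\mathbb F_2^\ell$, with distinct colors for near occurrences. Similarly give each variable $y$ one of $O(\Delta^2)$ names $\nu(y)$, with distinct names for distinct variables that have near occurrences.

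**A locally dense code.** Take a code $\mathcal C$ from (F3) with $40\ell\le m=O(\ell)$. For $z\in\mathbb F_q^m$ let $W_z=\{w\in\mathcal C:\mathrm{wt}(w+z)\le m/2\}$. The average of $|W_z|$ over $z$ is at least
$$q^{-0.56m}\binom m{m/2}(q-1)^{m/2}\ge\frac{2^{0.39m}}{m+1}\ge2^{m/3}.$$
Fix $z$ with $|W_z|\ge2^{m/3}$, and view words as strings of $10m$ bits. Since $(10em/\ell)^\ell<2^{m/3}$, the Sauer–Shelah lemma gives $\ell$ bit positions shattered by $W_z$. Projection to these positions is an $\mathbb F_2$-linear map $\pi:\mathcal C\to\mathbb F_2^\ell$ with
$$\pi(W_z)=\mathbb F_2^\ell. \tag{2}$$
Exhaustive search finds $z$ and $\pi$ in time $2^{O(m)}=\Delta^{O(1)}$.

**Items.** The *items* of an occurrence $o$ are the pairs $(o,c)$ with $c\in\mathcal C$ and $\pi(c)=\chi(o)$. There are $f=|\mathcal C|/2^\ell$ of them, which we number by $[f]$. Distinct items of near or equal occurrences have distinct codewords.

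Define a graph $H$ on the items as follows. For different occurrences $o,o'$ in one clause, join item $i$ of $o$ to item $j$ of $o'$ if $i=j$ or if $ij$ is an edge of the expander (F4). Split $H$ into $b$ matchings, where $b\geq2$ is an absolute constant, and set $\Lambda=20\sqrt{4b+1}$.

The *tag* $e_i(v)$ is the set consisting of the codewords of $v$ and of its partner in matching $i$, if it has one. Distinct near items have the same $i$-th tag exactly when they are partners in that matching.

**Coordinates.** Let $\eta=1/(2000b)$. There are $\Delta^{O(1)}$ names and tags. Map them by $\phi$ into $\mathbb R^{O(\log\Delta)}$ so that distinct symbols have squared distance in $[1,1+\eta]$. For this, greedily choose binary words of length $O(\eta^{-2}\log\Delta)$ with all relative distances in $\frac12\pm\frac\eta8$, and rescale. Hoeffding's inequality shows that the greedy choice succeeds.

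Let $\iota$ encode each symbol of a word in $\mathbb F_q^m$ by its indicator vector, scaled by $1/\sqrt{2m}$. Squared distances under $\iota$ are relative Hamming distances.

Suppose $o$ is an occurrence of $y$ with sign $\sigma\in\{0,1\}$, in a clause at position $x$. Map the item $v=(o,c)$ to
$$\Big(\frac{x}{20r},\ \iota(c+\sigma z),\ \phi(\nu(y)),\ 2\phi(e_1(v)),\dots,2\phi(e_b(v))\Big).$$
The squared distances have three properties.

(a) Neighbors in $H$ share a position and a tag. Their squared distance is at most $1+(1+\eta)+4(b-1)(1+\eta)<4b$.

(b) Let $o,o'$ be opposite literals in clauses at distance at most $r$. By (2), some $w\in W_z$ has $\pi(w)=\chi(o')-\chi(o)$. The map $c\mapsto c+w$ matches their items perfectly. Matched items have squared distance at most $\frac1{400}+\frac12+4b(1+\eta)<4b+0.505$.

(c) Distinct items that are neither neighbors in $H$ nor items of opposite literals have squared distance at least $4b+0.52$. If they are not near, the first block contributes at least $4b+1$. If they are near, the tags contribute at least $4b$. In addition, either their names differ, contributing at least $1$, or they have the same literal and distinct codewords, contributing at least $0.52$.

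Rescale so that squared distance $4b+0.515$ becomes $4$, round to sufficiently close rational points, and put $(1+\delta_0)^2=(4b+0.515)/(4b+0.51)$. Pairs of type (c) are now at distance above $2$. Pairs of types (a) and (b) are at distance below $2/(1+\delta_0)$. Let $Z$ be $f$ times the number of clauses.

**Completeness.** Given a satisfying assignment, take all items of one true occurrence in each clause. By (c), these $Z$ balls are disjoint.

**Soundness.** Consider a $(1+\delta_0)$-independent set. In one clause, let $U_1,U_2,U_3\subseteq[f]$ be the numbers of its items, with $U_1$ largest. By (a), these sets are disjoint and have no expander edges between them. So their total size is at most $f$.

If $|U_1|<f/4$, the total is below $3f/4$. If $f/4\le|U_1|\le f/2$, the outside neighbors of $U_1$ are unused, and the total is at most $(1-c_e/4)f$. In every other clause, pick the occurrence that has more than $f/2$ items. By the perfect matchings in (b), these picks form a selection. The lemma follows with $c_0=c_e/4$. ∎

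### S.3.2 Parameters

Put
$$L=\ln(d/\varepsilon),\qquad g=\lceil d/\ln d\rceil,\qquad h=g\ln(ed/g),\qquad\zeta=2\varepsilon/c_0 .$$
Then $h=O(d\ln\ln d/\ln d)$ and $\sum_{i\le g}\binom di\le e^h$. Let $D=d-\lceil C_1h\rceil$, and take $d$ large enough that $D\ge d/2$. Apply (F1) to $\varphi$ to obtain a formula $\psi$ with $M$ clauses.

We will build an $e^{O(h)}$-sparse placed formula in $\mathbb Z^D$. It will be satisfiable if $\psi$ is, and will otherwise have deficit at least $\zeta$. The constant in $O(h)$ will not depend on $C_1$. So for large $C_1$, Lemma S.1 produces balls in dimension at most $d$, and padding with zero coordinates proves the theorem.

The construction uses a grid of side $k$. For small absolute constants $c_1,c_2$ chosen below, set
$$k=\begin{cases}\lfloor c_1gs/(d\varepsilon)\rfloor,\ \text{ where } s=\lfloor g/L\rfloor,&\text{if }\varepsilon\ge e^{-\sqrt d},\\[2pt] \lfloor c_2/(d\varepsilon)\rfloor,&\text{if }\varepsilon<e^{-\sqrt d}.\end{cases}$$
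In the first case $k=\Omega(d/(\varepsilon L^3))$, so $\ln k\ge L-O(\ln L)$. In the second case $\ln k\ge L-O(\ln d)$ and $L\ge\sqrt d$. In both cases,
$$(D-g)\ln k\ge\big(1-O(\ln\ln d/\ln d)\big)dL .$$
Also $\ln M\le(1-\kappa)dL+O(\ln(dL))$. A large enough constant in $\kappa$ therefore gives
$$3M\le k^{D-g}. \tag{3}$$

### S.3.3 The case $\varepsilon<e^{-\sqrt d}$

List the occurrences of $\psi$ along a Hamiltonian path of $[k]^{D-1}$, once grouped by variable and once grouped by clause. By (F6), the first arrangement can be turned into the second in $T=2dk$ rounds. Let $z_j(o)$ be the position of $o$ after round $j$.

For each occurrence $o$ of a variable $y$, put $y_{o,0}=y$ and introduce variables $y_{o,1},\dots,y_{o,T}$. Place two clauses expressing $y_{o,j-1}=y_{o,j}$ at $(z_j(o),j)$. Rewrite each clause of $\psi$ in the variables $y_{o,T}$, and place it at $(z_T(o),T)$ for its first occurrence $o$. Satisfiability is preserved.

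Each position holds at most three clauses, and all occurrences of any variable are within a constant distance $r$. With this range the formula is $d^{O(1)}$-sparse, and every selection is consistent with one assignment. If that assignment violates a clause of $\psi$, the selection misses one of the $6T+1$ clauses derived from it. So for unsatisfiable $\psi$ the deficit is at least $\xi_0/(13dk)$. This is at least $\zeta$ when $c_2$ is small.

### S.3.4 The case $\varepsilon\ge e^{-\sqrt d}$: robust routing

Call the points of $[k]^D$ *sites*. A *face* is obtained by fixing some coordinates. It is *large* if fewer than $g$ coordinates are fixed, and it is a *flat* if exactly $s$ are free. A *link* is an ordered pair of sites, possibly equal, that lie in a common flat. Each site starts at most $P=(dk)^s\le e^{2g}$ links.

We measure sets of links by choosing a uniform flat and two independent uniform sites in it. Put
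$$p=e^{-gs/(2d)}.$$
Let $T$ be the least integer with $p^T\le e^{-h}/2$, and put $\theta=p^T/4$ and $\xi=\xi_0/20$. For large $d$ we have $e^{-h}\le p\le1/e$. Hence $T\le h+2$ and $\theta=e^{-O(h)}$.

Consider a walk $x_0,\dots,x_T$ from a uniform site, in which step $i$ resamples the coordinates in a uniform $s$-set $S_i$. Its *span* is the face through $x_0$ with free coordinates $\bigcup_iS_i$. Given that the span is $\Sigma$, every $x_i$ is uniform in $\Sigma$, and $x_0,x_T$ are independent. Every large face is a possible span, since $sT\ge d$.

A *bridge* in $\Sigma$ is this walk conditioned on its span and on both endpoints. It can be sampled efficiently. Sample the $S_i$ with the prescribed union by counting, and give each coordinate its target value at its last resampling.

A *random route* from $x$ to $y$ in $\Sigma$ is formed by choosing a uniform $z\in\Sigma$ and joining independent bridges from $x$ to $z$ and from $y$ to $z$, the latter reversed. If $x,y$ are uniform in $\Sigma$, then so is each site of the route.

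**Lemma S.2.** *Let $G$ be a symmetric set of links of measure at least $p$. There are a large face $\Sigma$ and a set $U\subseteq\Sigma$ of density at least $\theta/2$ with the following property. For all but a $\xi$ fraction of pairs $(x,y)\in U^2$, a random route from $x$ to $y$ in $\Sigma$ uses only links of $G$ with probability at least $\xi\theta^4/2$.*

*Proof.* Apply (F5) to the transition matrix of the walk, with the entries outside $G$ set to zero. The walk stays in $G$ with probability at least $p^T$. Its span fails to be large with probability at most
$$\binom Dg(1-g/D)^{sT}\le e^hp^{2T}\le p^T/2 .$$
So, conditioned on some large span $\Sigma$, it stays in $G$ with probability at least $2\theta$.

Write $x\to z$ if the bridge from $x$ to $z$ in $\Sigma$ stays in $G$ with probability at least $\theta$. This relation has density at least $\theta$. Call $(x,y)$ *poor* if less than a $\xi\theta^2/2$ fraction of $z\in\Sigma$ satisfy both $x\to z$ and $y\to z$. Pairs that are not poor have the required property.

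For uniform $z$, let $U=\{x:x\to z\}$. Let $\alpha=|U|/|\Sigma|$, and let $\omega|\Sigma|^2$ be the number of poor pairs in $U^2$. Then $\mathbf E[\alpha^2]\ge\theta^2$ and $\mathbf E[\omega]\le\xi\theta^2/2$. Hence some $z$ satisfies $\alpha^2-\omega/\xi\ge\theta^2/2$. For this $z$ we have $\alpha\ge\theta/2$ and $\omega\le\xi\alpha^2$. ∎

We next consider binary constraint systems whose variables take values in $\{0,1\}^3$ and are located at sites. Under an assignment, a link $(x,y)$ is *clean* if all constraints between a variable at $x$ and a variable at $y$ hold.

**Lemma S.3.** *In randomized time $(d/\varepsilon)^{O(d)}$ one can build such a system $\Psi^*$ for which the following hold with probability at least $0.9$. Each site holds at most $B=e^{O(h)}$ variables. If $\psi$ is satisfiable, so is $\Psi^*$. Otherwise, under every assignment, the clean links have measure less than $p$.*

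*Proof.* Let $\Psi$ be the clause–variable system of $\psi$. It has one constraint per occurrence, requiring the three bits of the clause to satisfy it and to agree with the variable. It has $3M$ constraints and bounded degree. If $\psi$ is unsatisfiable, every assignment violates at least a $\xi_0/3$ fraction of its constraints.

**Construction.** Let $K=\lceil2/(\xi^2\theta^4)\rceil=e^{O(h)}$, and let $C_2$ be a large constant. Do the following for each large face $\Sigma$.

1. Take a disjoint union $\Psi_\Sigma$ of copies of $\Psi$ with $M_\Sigma\in[C_2|\Sigma|P,\,2C_2|\Sigma|P]$ constraints. This is possible by (3).
2. Give each variable of $\Psi_\Sigma$ exactly $K$ *replicas*, at independent uniform sites of $\Sigma$.
3. For each constraint and each pair of replicas of its two variables, draw $K$ independent random routes between their sites.
4. Put a fresh variable at each inner site of each route. Impose equality on all steps but the last, and impose the original constraint on the last step.

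The replicas, the fresh variables and the constraints on routes form $\Psi^*$. It is satisfiable if $\psi$ is.

**Load.** The routes of one constraint visit a given site of $\Sigma$ with probability at most $K^3(2T+1)/|\Sigma|$. Split the constraints of $\Psi_\Sigma$ into $O(1)$ classes, each without shared variables. Within a class these events are independent, and their expected number is $e^{O(h)}$. By Chernoff's bound, their number is $e^{O(h)}$ except with probability $2^{-d^2}$.

There are at most $(k+1)^{2D}=e^{O(d^{3/2})}$ pairs of a face and a site, and each site lies in at most $e^h$ large faces. So the load bound holds with probability $1-o(1)$. If it fails, the reduction outputs an arbitrary instance.

**Soundness.** Fix $\Sigma$, and fix a symmetric set $G$ of links inside $\Sigma$ for which a set $U$ as in Lemma S.2 exists. Fix one such $U$. Call a constraint of $\Psi_\Sigma$ *served* if both its variables have a replica in $U$, and one of its routes between the first such replicas stays in $G$.

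A variable has no replica in $U$ with probability at most $\xi$. When the two first replicas exist, they are independent and uniform in $U$, so they form an exceptional pair with probability at most $\xi$. For any other pair, all $K$ routes fail with probability at most $\xi$. Thus a constraint is unserved with probability at most $4\xi$.

The construction uses one independent random seed per variable and per constraint of $\Psi_\Sigma$. Each seed affects $O(1)$ constraints. By McDiarmid's inequality, more than $5\xi M_\Sigma$ constraints are unserved with probability at most $e^{-cM_\Sigma}$.

There are at most $2^{|\Sigma|P}$ choices of $G$. For large $C_2$, the union bound over them is at most $e^{-|\Sigma|}$. Summing over at most $(k+1)^D$ large faces, each of size at least $k^{D/2}$, gives $o(1)$.

Suppose that none of these failures occurs, and that some assignment has clean links of measure at least $p$. Apply Lemma S.2 to the clean links to obtain $\Sigma$, and take the set $U$ fixed for the clean links inside $\Sigma$. Give each variable of $\Psi_\Sigma$ the value of its first replica in $U$, or any value if there is none. All served constraints hold. Since $5\xi<\xi_0/3$, the formula $\psi$ is satisfiable. ∎

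### S.3.5 The case $\varepsilon\ge e^{-\sqrt d}$: storing values on flats

Call two sites *adjacent* if their $\ell_\infty$-distance is $1$. The bound in the next lemma does not depend on $s$, which is what allows $k$ to be almost $d/\varepsilon$.

**Lemma S.4.** *Let $U\subseteq[k]^s$ have density $\mu$. Two independent uniform points of $[k]^s$ lie in the same connected component of $U$ with probability at least $\mu^{k+2}$.*

*Proof.* Let the components $U_i$ have densities $\mu_i$. The sets $U_i+(0,2)^s$ are disjoint and lie in a cube of side $k+1$. Write each as $(U_i+(0,1)^s)+(0,1)^s$. The Brunn–Minkowski and weighted AM–GM inequalities give
$$\mathrm{vol}\big(U_i+(0,2)^s\big)\ge\big(k\mu_i^{1/s}+1\big)^s\ge(k+1)^s\mu_i^{k/(k+1)}.$$
Hence $\sum_i\mu_i^{k/(k+1)}\le1$. By Hölder's inequality,
$$\mu\le\Big(\sum_i\mu_i^{k/(k+1)}\Big)^{\frac{k+1}{k+2}}\Big(\sum_i\mu_i^2\Big)^{\frac1{k+2}}\le\Big(\sum_i\mu_i^2\Big)^{\frac1{k+2}}.\qquad∎$$

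**The placed formula.** Pad $\Psi^*$ so that every site holds exactly $B$ variables. Let $E$ be an explicit binary linear code with messages of $3k^sB$ bits, length $\ell=e^{O(h)}$ and distance at least $\ell/4$. Shorter messages are padded with zeros. Introduce a block $Y_F$ of $\ell$ Boolean variables for each flat $F$, and a block $Y_x$ of $\ell$ variables for each site $x$.

A *node* is a pair $(x,F)$ of a flat $F$ and a site $x\in F$. Its circuit accepts $(Y_F,Y_x)$ exactly when
$$Y_F=E(a)\quad\text{and}\quad Y_x=E(a|_x)$$
for some assignment $a$ to the variables located in $F$ that satisfies all constraints inside $F$. Since $E$ is linear, this circuit has size $e^{O(h)}$.

For each node, place two families of clauses at $x$:

- the 3-CNF given by (F2) for its circuit, with fresh auxiliary variables;
- the clauses $(y\vee\bar y\vee\bar y)$ for all $y\in Y_F\cup Y_x$.

Repeat each family so that it has between $R$ and $2R$ clauses, for a common $R=e^{O(h)}$. Set the range to $r=\sqrt s$, and call the result $\Theta$. It is satisfiable if $\Psi^*$ is.

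**Sparsity.** A variable belongs to at most $P$ nodes, and a site carries at most $P$ nodes. An integer vector of length at most $\Lambda\sqrt s$ has $\ell_1$-norm at most $\Lambda^2s$. There are at most $(2d+1)^{\Lambda^2s}=e^{O(g)}$ such vectors. So $\Theta$ is $e^{O(h)}$-sparse, and its size is $(d/\varepsilon)^{O(d)}$.

**Deficit.** Suppose that a selection misses less than a $\zeta$ fraction of the clauses. Call a node *good* if fewer than $\xi_1R$ of its clauses are missed. The fraction of nodes that are not good is at most $4\zeta/\xi_1=C_3\varepsilon$, where $C_3=8/(c_0\xi_1)$.

The literals picked at a site $x$ define a partial assignment $\sigma_x$. Consider a good node $(x,F)$. Any completion of $\sigma_x$ satisfies the clauses from which a literal was picked at $x$. By (F2), it differs from an accepted input $(E(a),E(a|_x))$ in at most $\ell/50$ positions. By the second family of clauses, $\sigma_x$ is undefined on at most $\ell/50$ input variables. So $\sigma_x$ is defined and equal to this accepted input outside at most $\ell/25$ positions. Fix such an $a$ for each good node.

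If $\|x-x'\|\le r$, then $\sigma_x$ and $\sigma_{x'}$ agree wherever both are defined. As $2\ell/25<\ell/4$, this has two consequences.

- Good nodes at the same site $x$ give the same $a|_x$. Assign these values to the variables of $\Psi^*$ at $x$, and assign arbitrary values at sites without good nodes.
- Good nodes $(x,F)$ and $(x',F)$ at adjacent sites give the same $a$, because $\|x-x'\|\le\sqrt s$.

Let $U_F=\{x\in F:(x,F)\text{ is good}\}$, and let $\mu_F$ be its density in $F$. Two sites in one component of $U_F$ receive their values from a single assignment that satisfies all constraints inside $F$. They therefore form a clean link.

Choose $\varepsilon_0\le1/(2C_3)$ and $c_1=1/(8C_3)$. By Lemma S.4 and Jensen's inequality, the clean links have measure at least
$$\mathbf E_F\big[\mu_F^{k+2}\big]\ge(1-C_3\varepsilon)^{k+2}\ge e^{-4C_3\varepsilon k}\ge p .$$
By Lemma S.3, $\psi$ is satisfiable. Thus an unsatisfiable $\psi$ gives $\operatorname{def}(\Theta)\ge\zeta$, and Theorem 3.1 follows from Lemma S.1. ∎

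## S.4 Proof of Corollary 3.2

Let $\varphi$ have $N$ clauses, with $N$ large. If $\varepsilon$ is fixed, take the least $d$ with $N\le(d/\varepsilon)^{(1-\gamma/2)d}$. If $d$ is fixed, take the least integer $1/\varepsilon$ with this property. In either case $\kappa\le\gamma/2$, and minimality gives $(d/\varepsilon)^{(1-\gamma/2)d}=N^{1+o(1)}$. Theorem 3.1 then produces an instance of size $N^{O(1)}$.

Run the supposed algorithm a constant number of times, and accept if some output has more than $(1-2\varepsilon)Z$ balls. Assume that the reduction succeeded. If $\varphi$ is unsatisfiable, we never accept. If it is satisfiable, an output $Y$ has $Z-|Y|\ge0$ and $\mathbf E[Z-|Y|]\le\varepsilon Z$. By Markov's inequality, each run accepts with probability at least $1/2$.

The total time is $2^{N^{(1-\gamma)/(1-\gamma/2)+o(1)}}$, contradicting SH. ∎

## S.5 Proof of Theorem 4.1

For $d$-MIS we have $I=t$, and all snapped balls have the same radius. Translation by $2^{t+1}\mathbb Z^d$ preserves the snapping lattice and all levels of the hierarchy. After such a translation, the problem in one top-level cell is described by the shift and by an indicator vector of $(d/(\varepsilon\delta))^{O(d)}$ lattice points.

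On this input, Step 3 takes $(2/\delta)^{(Cd/\varepsilon)^{d-1}}$ bit operations. It is therefore computed by a circuit of NOR gates whose size has the same form. On Boolean values, $\mathrm{NOR}(x,y)=\mathrm{ReLU}(1-x-y)$, and a value is carried through a layer by $\mathrm{ReLU}(x)$. This gives the network. At most $n$ top-level cells are nonempty, and Section S.1 gives the guarantee for a uniformly random shift.

For the converse, a rational ReLU network can be evaluated in time polynomial in the lengths of its description and its input. Supplying the network as advice in Section S.4 gives a non-uniform $2^{N^{1-\Omega(1)}}$-time algorithm for 3-SAT. ∎
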